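\documentclass[11pt]{article}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calr}{\mathcal{R}}
\newcommand{\card}[1]{\lVert#1\rVert}
\newcommand{\Ptime}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\crc}[1]{\ensuremath{\calr\mbox{-}\mathrm{CRC}_{#1}}}
\newcommand{\pcrc}[1]{\ensuremath{\calr\mbox{-\$}\mathrm{CRC}_{#1}}}

\newcommand{\problembox}[3]{%
\begin{center}\small
\begin{tabularx}{0.96\textwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}}\\
\midrule
\textbf{Given:} & #2\\[1mm]
\textbf{Question:} & #3\\
\bottomrule
\end{tabularx}
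\end{center}}

\title{The Cost of a Tie: A Short Proof of the Recampaigning Dichotomy
for Pure Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the recampaigning problem, a party must distribute its candidates among
fixed districts so that all of them win. Chavrimootoo and Jeansonne proved
that this problem is NP-complete under every nontrivial pure scoring rule when
a district may have up to two winners. We give a short proof of their theorem
by a direct reduction from 3-edge-coloring of cubic graphs. Each district is
built from two rankings that differ in three adjacent swaps. With no change,
the reduction also proves NP-completeness under every nontrivial pure scoring
rule when the bound on the number of winners is any constant larger than two,
or is absent. Those cases were previously known only for $t$-approval and
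$t$-veto. All results hold both with and without prices.
\end{abstract}

\section{Introduction}

A party that has no say over district boundaries can still decide where its
candidates run. Chavrimootoo and Jeansonne~\cite{CJ26} call this
\emph{recampaigning}, and they study it as a form of electoral control in the
tradition of Bartholdi, Tovey, and Trick~\cite{BTT92}. The party must make
every one of its candidates a winner, and in $\ell$-recampaigning each district
that it enters must end up with at most $\ell$ winners.

For problems of this kind one would like to classify all pure scoring rules at
once, as has been done for the possible winner problem~\cite{BD10,BR12} and for
control by adding voters~\cite{HHS14}. Chavrimootoo and Jeansonne obtain such a
classification for $\ell=2$: the problem is in \Ptime\ for the trivial rules
and is \NP-complete for all others~\cite[Theorems~4.4 and~4.10]{CJ26}. Their
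hardness proof, the only one that we know of, has three stages. It first shows
that a regular version of 3-dimensional matching is \NP-complete. It then
handles 1-approval using four tables of between two and twelve votes, chosen
according to how the triples of the instance overlap. Finally, it pads these
votes and repeats the case analysis for general rules. The authors point out an
obstacle to extending this proof to $\ell\geq3$: once a district may elect
three candidates, the bound no longer excludes the unwanted assignments. For
$\ell\geq3$ and for unbounded recampaigning they give two further reductions,
one for $t$-approval and one for $t$-veto~\cite[Theorem~4.13]{CJ26}.

This leads us to the following question.
\begin{quote}
Is there one simple reason why recampaigning is hard under nontrivial pure
scoring rules as soon as two winners are allowed?
\end{quote}

There is. Take a ranking of the party's candidates, and form a second ranking by
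swapping some disjoint pairs of neighbors. The two rankings treat the members of
a swapped pair symmetrically, so these can tie. In any other set of two or more
candidates, the first member is above the last member in both rankings, and this
will make the last member lose. A district can therefore be made to choose one
of three disjoint pairs, just as an edge of a graph chooses one of three colors.

\textbf{Contributions:} We prove by a single reduction that, for each
nontrivial pure scoring rule, $\ell$-recampaigning for each $\ell\geq2$ and
unbounded recampaigning are \NP-complete, with or without prices
(Theorem~\ref{thm:main}). This contains Theorems~4.7, 4.10, and~4.13
of~\cite{CJ26}, and it settles the rules, such as Borda, that were left open for
$\ell\geq3$ and in the unbounded case. The proof needs no intermediate problem
and no tables of cases. Its only outside ingredient is Holyer's classical
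theorem on edge coloring~\cite{Hol81}, which takes the place of the
\NP-completeness of bounded-occurrence 3-dimensional matching.

Several of the ideas are not ours. From~\cite{CJ26} we take the count that
forces two candidates into each district, and we adapt their padding, which
places the party's candidates at the first drop of a scoring vector and then
demotes the dummy candidates above them. The encoding of an edge coloring as a
partition of vertex--color pairs appears, in a setting unrelated to voting, in
Chakraborty et al.~\cite[Lemma~3.2]{CDFMT26}. Controlling pairwise contests with
two votes that partly cancel goes back to McGarvey~\cite{McG53}. What we add is
the two-ranking district, together with the observation that purity makes it
reject unwanted sets of every size.

\textbf{Organization:} Section~\ref{s:prelims} gives the definitions.
Section~\ref{s:worst-case} recalls the polynomial-time cases and then proves the
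main theorem. Section~\ref{s:conclusion} summarizes the classification and lists
some open directions.

\section{Preliminaries}\label{s:prelims}

We write $[n]$ for $\{1,\ldots,n\}$ and $\card{S}$ for the size of a set $S$.
Graphs are undirected and have no loops. A graph is \emph{cubic} if every vertex
has degree three.

\subsection{Elections and Voting Rules}

An election $(C,V)$ consists of a finite candidate set $C$ and a finite list $V$
of votes, each of which ranks the candidates strictly. If the votes also rank
candidates outside $C$, those candidates are deleted before the votes are
counted. When we write down a vote, a set stands for its members in
lexicographic order, and a ranking stands for its members in that ranking's
order.

A \emph{pure scoring rule} $\calr$~\cite{BD10} is given by nonincreasing integer
vectors $s_1,s_2,\ldots$, where $s_m$ has length $m$ and can be computed in time
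polynomial in $m$, and where $s_{m+1}$ arises from $s_m$ by inserting one entry.
In an election with $m$ candidates, each vote awards the $j$th entry of $s_m$ to
its $j$th candidate, and the candidates with the highest total win. For example,
$t$-approval awards one point to each of the first $t$ positions, $t$-veto
awards one point to all but the last $t$ positions, and Borda has
$s_m=(m-1,\ldots,1,0)$.

We call $\calr$ \emph{trivial} if every $s_m$ is constant, and \emph{nontrivial}
otherwise. Thus one nonconstant vector suffices, and our theorem applies in
particular if all $s_m$ with $m>1$ are nonconstant. Purity enters the proof only
through the following fact.

\begin{observation}\label{obs:pure}
Let $s_m=(\alpha_1,\ldots,\alpha_m)$ and $s_{m+d}=(\beta_1,\ldots,\beta_{m+d})$
be vectors of a pure scoring rule, where $d\geq0$. Then
$\beta_j\geq\alpha_j\geq\beta_{j+d}$ for each $j\in[m]$.
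\end{observation}
\begin{proof}
After $d$ insertions, the entry $\alpha_j$ is in one of the positions
$j,\ldots,j+d$ of the nonincreasing vector $s_{m+d}$.
\end{proof}

\subsection{The Recampaigning Models}

The following problems are due to~\cite{CJ26}. The rule $\calr$ and the integer
$\ell\geq1$ are fixed and are not part of the input.

\problembox{$\calr$ Constructive $\ell$-Recampaigning (\crc{\leq\ell})}
{A set $A$ of additional candidates, and districts $D_j=(C_j,V_j)$ for
$j\in[k]$. Each $C_j$ is disjoint from $A$, and the votes in $V_j$ rank
$C_j\cup A$.}
{Can $A$ be partitioned into possibly empty sets $A_1,\ldots,A_k$ so that,
whenever $A_j\neq\emptyset$, the winner set of $(C_j\cup A_j,V_j)$ under $\calr$
contains $A_j$ and has size at most $\ell$?}

\emph{Unbounded recampaigning}, \crc{\mathbb{N}}, drops the limit on the size of
the winner sets. In the \emph{priced} problems \pcrc{\leq\ell} and
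\pcrc{\mathbb{N}}, the input also specifies a positive integer price $\pi(j,a)$
for putting $a$ in $A_j$ and a budget $B$, and the total price must be at
most~$B$. An unpriced problem reduces to its priced version by setting all
prices to~1 and $B=\card{A}$. For a pure scoring rule all four problems are in
\NP, since we can guess the partition and count the votes.

\section{Worst-Case Complexity}\label{s:worst-case}

We begin with the easy side of the classification. It is not used in the proof
of the main theorem.

\subsection{1-Recampaigning and Trivial Rules}

The next result is from~\cite[Theorems~4.3 and~4.4]{CJ26}, where it is also
proved using matchings. We include the argument to keep the classification
self-contained.

\begin{proposition}\label{prop:easy}
Priced and unpriced 1-recampaigning are in \Ptime\ for each pure scoring rule.
For a trivial rule, the same holds for $\ell$-recampaigning, for each $\ell$,
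and for unbounded recampaigning.
\end{proposition}
\begin{proof}
For 1-recampaigning, give $D_j$ one seat, open to each $a\in A$ that is the
unique winner of $(C_j\cup\{a\},V_j)$. Under a trivial rule every participant
wins, so give $D_j$ exactly $\max(0,\ell-\card{C_j})$ seats, or $\card{A}$ seats
in the unbounded case, all open to everyone. In both settings, the successful
assignments are those that arise from matching each member of $A$ to its own
open seat. A cheapest such matching, if there is one, can be found in polynomial
time~\cite{RT12}.
\end{proof}

\subsection{Unbounded and \boldmath$\ell$-Recampaigning, for $\ell\geq2$}

We reduce from the following problem, which Holyer~\cite{Hol81} proved to be
\NP-complete.

\problembox{Cubic 3-Edge-Coloring}
{A cubic graph $G=(N,E)$.}
{Can each edge be given a color from $[3]$ so that edges with a common endpoint
have different colors?}

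\begin{theorem}\label{thm:main}
For each nontrivial pure scoring rule $\calr$ and each $\ell\geq2$, the problems
\crc{\leq\ell}, \pcrc{\leq\ell}, \crc{\mathbb{N}}, and \pcrc{\mathbb{N}} are
\NP-complete.
\end{theorem}
\begin{proof}
It suffices to show that the unpriced problems are \NP-hard. Fix a nonconstant
vector $s_m=(\alpha_1,\ldots,\alpha_m)$ of $\calr$, and let $i$ be the position
of its first drop, so that
\[
\alpha_1=\cdots=\alpha_i>\alpha_{i+1}.
\]
The constants $m$ and $i$ depend only on $\calr$.

Given a cubic graph $G=(N,E)$, let $A=\{x_c\mid x\in N,\ c\in[3]\}$. We create
one district $D_e=(C_e,V_e)$ for each edge $e=uv$. Call $\{u_1,v_1\}$,
$\{u_2,v_2\}$, and $\{u_3,v_3\}$ the \emph{pairs of $e$}, let $A'$ be the rest
of $A$, and define two rankings of $A$:
\begin{align*}
L_e&:\quad u_1>v_1>u_2>v_2>u_3>v_3>A',\\
L'_e&:\quad v_1>u_1>v_2>u_2>v_3>u_3>A'.
\end{align*}
They disagree about two candidates exactly when these form a pair of $e$. Let
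$C_e$ consist of $m-2$ new candidates, split into a set $T$ of size $i-1$ and a
set $U$ of size $m-i-1$. For each $L\in\{L_e,L'_e\}$, the list $V_e$ contains
\begin{itemize}
\item the vote $T>L>U$, and
\item for each $z\in T$, the vote $(T-\{z\})>L>z>U$.
\end{itemize}
So each district has $2i$ votes, and the construction takes polynomial time.

\begin{lemma}\label{lem:district}
Let $e\in E$, and let $S\subseteq A$ with $\card{S}\geq2$.
\begin{enumerate}
\item If $S$ is a pair of $e$, then the winner set of $(C_e\cup S,V_e)$ is $S$.
\item Otherwise, some member of $S$ is not a winner of $(C_e\cup S,V_e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The election has $m$ candidates. Compared with the top score $\alpha_1$, a
candidate loses nothing in positions $1,\ldots,i$, loses
$\delta=\alpha_i-\alpha_{i+1}>0$ in position $i+1$, and loses at least $\delta$
in later positions. In every vote, $T\cup S$ fills the first $i+1$ positions.
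Each member of $S$ is in position $i+1$ exactly once, in one of the two votes
$T>L>U$. Each $z\in T$ is there twice, and each member of $U$ is lower still in
all $2i\geq2$ votes. So the members of $S$ lose $\delta$ in total, and everyone
else loses at least $2\delta$.

(2) Let $a$ and $b$ be the first and the last member of $S$ in $L_e$. They do
not form a pair of $e$, since otherwise they would be adjacent in $L_e$ and $S$
would be that pair. Hence $a$ is above $b$ in both $L_e$ and $L'_e$, and so
every vote gives $a$ at least as many points as $b$. Let $d=\card{S}-2$. The
election has $m+d$ candidates and uses $s_{m+d}=(\beta_1,\ldots,\beta_{m+d})$.
The vote $T>L_e>U$ has $a$ in position $i$ and $b$ in position $i+1+d$, and by
Observation~\ref{obs:pure},
\[
\beta_i\geq\alpha_i>\alpha_{i+1}\geq\beta_{i+1+d}.
\]
Thus $a$ has a higher total than $b$, and $b$ is not a winner.
\end{proof}

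We now show that $G$ has a 3-edge-coloring if and only if we have built a
Yes-instance. The argument is the same for each $\ell\geq2$ and for the
unbounded problem.

$\implies$: Given a 3-edge-coloring, assign $\{u_c,v_c\}$ to the district of
$e=uv$, where $c$ is the color of~$e$. Each vertex meets exactly one edge of
each color, so each member of $A$ is assigned exactly once. By part~(1) of
Lemma~\ref{lem:district}, the winners of each district are exactly the two
candidates assigned to it.

$\impliedby$: Take any assignment in which all members of $A$ win. By part~(2)
of Lemma~\ref{lem:district}, each district receives either a pair of its edge or
at most one candidate. There are $\card{E}$ districts and
$\card{A}=3\card{N}=2\card{E}$ additional candidates, so every district receives
a pair. Give $e=uv$ the color $c$ for which $D_e$ receives $\{u_c,v_c\}$. Two
edges at a vertex $x$ cannot both have color $c$, because $x_c$ is assigned to
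only one district.
\end{proof}

\begin{example}
If some vector of $\calr$ has $\alpha_1>\alpha_2$, as it does for 1-approval,
Borda, and $t$-veto, then we can take $i=1$, and each district has just the two
votes $L_e>U$ and $L'_e>U$. For 2-approval we can take $s_3=(1,1,0)$, so that
$T=\{z\}$ and $U=\emptyset$. The votes are then
\[
z>L_e,\qquad z>L'_e,\qquad L_e>z,\qquad L'_e>z.
\]
Adding the pair $\{u_1,v_1\}$ gives both of its members 3 points and gives $z$
only~2. Adding $\{u_1,v_2\}$ gives $u_1$ 4 points and $v_2$ only~2. Adding
$\{u_1,v_1,u_2\}$ leaves $u_2$ with no points.
\end{example}

\section{Conclusion}\label{s:conclusion}

One reduction from edge coloring accounts for the hardness of recampaigning
under all nontrivial pure scoring rules whenever at least two winners are
allowed. It does not depend on the bound because the votes themselves keep a
third additional candidate out of each district. Table~\ref{table:summary} shows
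the resulting classification.

\begin{table}[ht]
\centering
\caption{Recampaigning under pure scoring rules, with or without prices. The
starred entries were previously known for $t$-approval and $t$-veto, and the
other entries were known in full~\cite{CJ26}.}
\label{table:summary}
\smallskip
\small
\begin{tabular}{l|ccc|c}
Rule & $\ell=1$ & $\ell=2$ & $\ell\geq3$ & Unbounded\\\hline
Trivial & \Ptime & \Ptime & \Ptime & \Ptime\\
Nontrivial & \Ptime & \NP-complete & \NP-complete$^{*}$ & \NP-complete$^{*}$
\end{tabular}
\end{table}

\paragraph{Modeling.}
The reduction relies on exact ties, and its districts do not rank the candidates
consistently with any common axis that we control. We have not considered
restricted preference domains, such as the single-peaked domain suggested
in~\cite{CJ26}.

\paragraph{Complexity.}
Our reduction uses one district per edge, so it says nothing about instances
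with few districts. Under $t$-approval, unbounded recampaigning is
para-\NP-hard with respect to the number of districts~\cite[Theorem~5.4]{CJ26}.
It would be interesting to know whether this also extends to every nontrivial
pure scoring rule.

\end{document}
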